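# The best coverage accuracy of adjusted likelihood empirical Bayes confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshimori and Lahiri (2014) reduced the coverage error of Cox's empirical Bayes confidence interval to $O(m^{-3/2})$, for $m$ small areas, by estimating the model variance $A$ from an adjusted residual likelihood. We determine how much further this method can go. We use the Fay–Herriot model with sampling variances bounded away from zero and infinity, leverage $O(m^{-1})$ and at most $m/2$ covariates. Every data-free adjustment factor is allowed, provided its estimator does not drift to infinity. Let $\mathcal E_m(a)$ be the smallest absolute coverage error attainable uniformly over $A>a$, and let $N^2$ be the residual Fisher information at $A=0$. For fixed $a>0$ and large $m$, $\mathcal E_m(a)$ lies between $e^{-Cm}$ and $e^{-cm}$. If $a\to0$ and $Na\to\infty$, then
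$$\mathcal E_m(a)=\exp\{-(\pi^2/8+o(1))N^2a^2\}.$$
If $Na$ stays bounded, $\mathcal E_m(a)$ stays away from zero. In particular, the order $m^{-3/2}$ is attainable uniformly over $A>b\sqrt{\log m}/N$ when $b>\sqrt{12}/\pi$, and unattainable when $b<\sqrt{12}/\pi$.

## 1. Introduction

Much of the theory of small area estimation is built on the following model of Fay and Herriot (1979).

*The Fay–Herriot model.* Independently for $j=1,\dots,m$:

- Level 1: $y_j\mid\theta_j\sim N(\theta_j,D_j)$;
- Level 2: $\theta_j\sim N(\mathbf x_j'\beta,A)$.

The sampling variances $D_j$ and the covariates $\mathbf x_j\in\mathbb R^p$ are known, while $\beta$ and $A$ are not. We want an interval for the mean of one area, which we label $1$, and we write $D=D_1$. Coverage refers to the joint distribution of $\theta_1$ and the data, with $\beta$ and $A$ held fixed.

Let $z=\Phi^{-1}(1-\alpha/2)$. The direct interval $y_1\pm z\sqrt D$ has coverage $1-\alpha$ but takes nothing from the other areas. If the hyperparameters were known, the Bayes interval would have the same coverage with half-length $z\sigma(A)$, where $\sigma^2(A)=AD/(A+D)$. Cox (1975) substituted estimates into the Bayes interval. Whatever estimator of $A$ is used, such a *Cox-type* interval is shorter than the direct one for every data set. With the usual estimators its coverage error has order $m^{-1}$.

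Several remedies change the width formula or the normal percentile. Morris (1983) enlarged the measure of uncertainty. Datta, Ghosh, Smith and Lahiri (2002) and Basu, Ghosh and Mukerjee (2003) calibrated the percentile by Taylor expansion. Chatterjee, Lahiri and Li (2008) reached $O(m^{-3/2})$ with the parametric bootstrap. Bootstrap calibration can also be repeated, each round gaining a power of $m$ [Beran (1990), Hall and Maiti (2006)].

Yoshimori and Lahiri (2014) left Cox's formula alone and changed only the estimator of $A$. They multiplied the residual likelihood by a factor $h(A)$, chosen through a differential equation so that the $m^{-1}$ term of the coverage vanishes. This gives error $O(m^{-3/2})$ and keeps the guarantee on length. Hirose (2017) obtained the same order with a factor common to all areas and a modified width. Sen, Hirose and Lahiri (2025) gave matching priors for intervals of this kind.

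These accuracy results give polynomial rates at a fixed $A>0$, and we know of no lower bound for the adjusted likelihood method. The factor $h$ is an arbitrary function of one variable, and the coverage is also a function of one variable. One might therefore hope that a better $h$ removes the error altogether.

We show that for large $m$ it cannot, although the error can be made exponentially small. The obstruction lies at $A=0$. It limits the accuracy even if one asks for accuracy only on a range $A>a$ away from zero. When $a\to0$ more slowly than $m^{-1/2}$, our upper and lower bounds agree in the constant of the exponent.

The lower bound continues the coverage probability to complex $A$. Linnik (1968) used analytic continuation to rule out regular similar tests in the Behrens–Fisher problem, and our argument is a quantitative one in the same tradition. The upper bound borrows four tools:

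- the saddlepoint method [Daniels (1954)];
- a formula for the density of a root of an estimating equation [compare Skovgaard (1990)];
- the inversion of Gaussian integral transforms [Bargmann (1961), Sjöstrand (1982)];
- Hörmander's $L^2$ estimate.

Section 2 fixes notation and assumptions. Section 3 states the results, and Section 4 says what remains open. The proofs are in the Appendices.

## 2. Notation and regularity conditions

We write $A$ for the true model variance and $t\ge0$ for a candidate value. The remaining notation is:

- $\mathbf y=(y_1,\dots,y_m)'$, $X=(\mathbf x_1,\dots,\mathbf x_m)'$ and $n=m-p$;
- $q=\mathbf x_1'(X'X)^{-1}\mathbf x_1$, the leverage of area 1;
- $V=\operatorname{diag}(t+D_j)$ and $\mathbf P(t)=V^{-1}-V^{-1}X(X'V^{-1}X)^{-1}X'V^{-1}$;
- $L_{\rm RE}(t)=|X'V^{-1}X|^{-1/2}|V|^{-1/2}\exp\{-\mathbf y'\mathbf P(t)\mathbf y/2\}$, the residual likelihood, whose maximizer is the REML estimator $\hat A_{\rm RE}$;
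- $I(t)=\frac12\operatorname{tr}\mathbf P(t)^2$, the residual Fisher information, and $N=I(0)^{1/2}$;
- $\hat\beta(t)$, either the OLS estimator $(X'X)^{-1}X'\mathbf y$ or the GLS estimator $(X'V^{-1}X)^{-1}X'V^{-1}\mathbf y$;
- $\hat\theta(t)=\{ty_1+D\mathbf x_1'\hat\beta(t)\}/(t+D)$ and $\sigma^2(t)=tD/(t+D)$.

An *adjustment factor* is a function $h:[0,\infty)\to[0,\infty)$, not identically zero and free of $\mathbf y$, such that $hL_{\rm RE}$ has a maximizer almost surely. It may depend on $m$, $X$, the $D_j$, the area and $\alpha$. No smoothness is required. We let $\hat A_h$ be a maximizer, chosen as a measurable function of the OLS residuals. The coverage error of the Cox-type interval is
$$E_h(A)=P_A\{|\hat\theta(\hat A_h)-\theta_1|\le z\sigma(\hat A_h)\}-(1-\alpha),$$
which does not depend on $\beta$.

All results hold for both choices of $\hat\beta$. With OLS, the class contains the interval Cox.YL.OLS of Yoshimori and Lahiri (2014). With GLS, we put $\hat A_h$ into every weight, as Sen, Hirose and Lahiri (2025) do.

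*Regularity conditions.* The level $\alpha\in(0,1)$ is fixed, and for constants $\bar q$ and $\bar D$:

- **R1:** $\operatorname{rank}(X)=p\le m/2$;
- **R2:** $q\le\bar q/m$;
- **R3:** $1\le D_j\le\bar D$ for all $j$.

The lower bound 1 in R3 only fixes the unit of measurement. Under these conditions $N^2$ has exact order $m$.

Fix $K\ge2$, and let $\mathcal H_K$ be the class of adjustment factors with
$$P_{A=1}(\hat A_h\le K)\ge1/K. \tag{2.1}$$
This excludes estimators that drift to infinity, for which the interval merely imitates the direct one. Every consistent estimator satisfies (2.1) for large $m$. By Markov's inequality, (2.1) also holds for some $K$ whenever the expected length at $A=1$ is at most a fixed fraction, less than one, of the direct length.

Our object of study is
$$\mathcal E_m(a)=\inf_{h\in\mathcal H_K}\ \sup_{A>a}|E_h(A)|.$$
The letters $c$ and $C$ denote positive constants that may change from line to line. Constants may depend on $\alpha,\bar q,\bar D,K$, but not on $m$ or the design.

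## 3. The attainable coverage accuracy

Theorem 1 bounds the accuracy of every factor in $\mathcal H_K$, on every range $A>a$.

**Theorem 1.** *Under R1–R3 there are constants $C$ and $m_0$ such that, for all $m\ge m_0$ and all $a\ge0$,*
$$\mathcal E_m(a)\ge\exp\Big\{-\frac{\pi^2}{8}N^2a^2-C(1+Na)\Big\}.$$

Theorem 2 shows that the constant $\pi^2/8$ cannot be replaced by a smaller one.

**Theorem 2.** *Assume R1–R3. For every $\varepsilon>0$ there are positive constants $a_0,L_0,C$ with the following property. Whenever $L_0/N\le a\le a_0$, some smooth positive $h\in\mathcal H_K$ satisfies*
$$\sup_{A\ge a}|E_h(A)|\le\exp\Big\{-(1-\varepsilon)\frac{\pi^2}{8}N^2a^2\Big\}$$
*and $|(\log h)'(t)|\le C/\{a(1+t)\}$ for all $t\ge0$.*

**Corollary.** *Assume R1–R3 and let $m\to\infty$.*

1. *For fixed $a>0$ there are $c,C>0$, depending on $a$, such that eventually $e^{-Cm}\le\mathcal E_m(a)\le e^{-cm}$.*
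2. *If $a\to0$ and $Na\to\infty$, then $\mathcal E_m(a)=\exp\{-(\pi^2/8+o(1))N^2a^2\}$.*
3. *If $a=b\sqrt{\log m}/N$ with $b>0$ fixed, then $\mathcal E_m(a)=m^{-\pi^2b^2/8+o(1)}$.*
4. *If $Na$ is bounded, then $\liminf\mathcal E_m(a)>0$.*

For the upper bound in part 1, apply Theorem 2 with $\varepsilon=1/2$ at $\min(a,a_0)$. The other assertions are immediate from the theorems.

**Remark 1.** Part 1 replaces the rate $O(m^{-3/2})$ by an exponential rate, uniformly on a half-line, without leaving the class introduced by Yoshimori and Lahiri. The interval is still always shorter than the direct one. For fixed $a$ and $A$, Lemma 6 (with $L=\sqrt N$) and the bound on $(\log h)'$ give $\hat A_h-\hat A_{\rm RE}=O_p(m^{-1})$. So the adjustment has the same order as theirs.

**Remark 2.** Part 3 shows how close to the boundary second-order correctness can hold. A uniform error $O(m^{-3/2})$ is possible if $b>\sqrt{12}/\pi\approx1.10$, and impossible if $b<\sqrt{12}/\pi$. By part 4, no factor in $\mathcal H_K$ makes the coverage converge to $1-\alpha$ uniformly over all $A>0$.

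**Remark 3.** A natural guess is that accuracy is limited by the probability of a zero REML estimate. In the range of part 2, Lemma 6 and the moderate deviation theorem for the score at $t=0$ give
$$P_a(\hat A_{\rm RE}=0)=\exp\{-(1/2+o(1))N^2a^2\}.$$
The best error is much smaller than this:
$$\mathcal E_m(a)=P_a(\hat A_{\rm RE}=0)^{\pi^2/4+o(1)}.$$
The power $\pi^2/4\approx2.47$ depends neither on the design nor on the confidence level.

**Remark 4.** Both theorems rest on one extremal problem. As a function of $w=NA$, the coverage is holomorphic in the right half-plane and grows at most like $\exp\{(\operatorname{Im}w)^2/2\}$. The error cannot tend to zero at all bounded $w$, because the limiting coverage is an odd function of $\sqrt w$. So one asks how negative a subharmonic function can be on $[1,\infty)$ if it lies below $(\operatorname{Im}w)^2/2$ and vanishes at the origin. The answer is $-\pi^2/8$, and Lemma 4 constructs the extremal function.

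## 4. Concluding remarks

Adjusting the residual likelihood can give exponentially accurate coverage on a range $A>a$, and it can give no more. We have the exact constant in the exponent when $a\to0$ and $Na\to\infty$. For fixed $a$ we have the order of the exponent but not its constant.

Theorem 1 concerns the absolute error of Cox-type intervals. It does not exclude conservative intervals, or exact intervals of another form such as those of Burris and Hoff (2020). The factor in Theorem 2 depends on $a$ and comes from an iteration whose constants we have not evaluated. We make no claim about its performance for small $m$.

## Appendix A: Proof of Theorem 1

### A.1. Canonical form

Let $U$ be an $m\times n$ matrix whose orthonormal columns span the orthogonal complement of the columns of $X$. Choose it so that
$$U'\operatorname{diag}(D_j)U=\operatorname{diag}(\lambda_j),\qquad 1\le\lambda_1\le\dots\le\lambda_n\le\bar D.$$
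Put $r=U'\mathbf y$ and $e=y_1-\theta_1$, and let $\nu'$ be the first row of $U$. The $r_j$ are independent $N(0,A+\lambda_j)$, and $\operatorname{Cov}(r,e)=D\nu$.

Since $\mathbf P(t)=U\operatorname{diag}\{(t+\lambda_j)^{-1}\}U'$, we have $I(t)=\frac12\sum(t+\lambda_j)^{-2}$ and
$$(\log L_{\rm RE})'(t)=I(t)\{\bar A(t)-t\},\qquad \bar A(t)=\frac{\sum(r_j^2-\lambda_j)(t+\lambda_j)^{-2}}{\sum(t+\lambda_j)^{-2}}. \tag{A.1}$$
Also $\hat\theta(t)-\theta_1=e-c(t)'r$. For GLS, $c(t)$ is the vector $c^0(t)$ with entries $D\nu_j/(t+\lambda_j)$. For OLS, $c(t)=D\nu/(t+D)$.

The vector $U\nu$ is the first unit vector minus a vector of squared length $q$, and $\operatorname{diag}(D_j-D)$ annihilates the first unit vector. Hence
$$\sum\nu_j^2=1-q,\qquad\Big|\sum\nu_j^2(\lambda_j-D)\Big|\le\bar Dq,\qquad\sum\nu_j^2(\lambda_j-D)^2\le\bar D^2q. \tag{A.2}$$

Given $r$, the variable $e$ is normal with mean $c^0(A)'r$ and variance
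$$\tau^2(A)=D-D^2\sum\frac{\nu_j^2}{A+\lambda_j}=\sigma^2(A)+O\Big(\frac1{N^2|1+A|}\Big). \tag{A.3}$$
The estimate follows from (A.2) by expanding about $\lambda_j=D$, and it holds for complex $A$ with $\operatorname{Re}A\ge0$. For real $A$ we have $\tau^2\ge\sigma^2(A)$, because $r$ is a function of $\mathbf y$.

Put $\delta(t)=\{c^0(A)-c(t)\}'r$. Then $E_h(A)=\mathbb E_A\Psi(\hat A_h,A)-(1-\alpha)$, where
$$\Psi(t,A)=\Phi\Big(\frac{z\sigma(t)+\delta(t)}\tau\Big)+\Phi\Big(\frac{z\sigma(t)-\delta(t)}\tau\Big)-1. \tag{A.4}$$

**Lemma 1.** *(i) Let the $r_j$ be independent $N(0,v_j)$ with $v_j\le C(1+A)$, and put*
$$M=\frac1{N(1+A)}\max_k\Big|\sum_{j\le k}(r_j^2-v_j)\Big|.$$
*Then $P(M>s)\le2\exp\{-c\min(s^2,sN)\}$, and for every $f\in C^1[1,\bar D]$,*
$$\Big|\sum f(\lambda_j)(r_j^2-v_j)\Big|\le C\|f\|_{C^1}N(1+A)M.$$
*In particular, under $P_A$ we have $\sup_t|\bar A(t)-A|\le C(1+A)M/N$.*

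*(ii) Under $P_A$,*
$$\delta(t)=\frac{t-A}{t+D}\Big\{\frac{D\nu'r}{A+D}+\rho_1(t)\Big\}+\rho_2,$$
*where $\sup_t|\rho_1(t)|$ and $\rho_2$ have $L^4$ norms at most $C/(N\sqrt{1+A})$.*

*Proof.* (i) The tail bound is Doob's inequality for the exponential of the partial sums. The second bound is summation by parts, since the $\lambda_j$ are ordered.

(ii) For OLS, take $\rho_1=0$ and $\rho_2=\{c^0(A)-c(A)\}'r$, and use (A.2).

For GLS, take $\rho_2=0$ and $\rho_1(t)=\sum f_t(\lambda_j)(\lambda_j-D)\nu_jr_j$. Here $f_t$ is the divided difference at $D$ of the function $\lambda\mapsto D(t+D)/\{(A+\lambda)(t+\lambda)\}$, so $\|f_t\|_{C^1}\le C/(1+A)$. Sum by parts, and apply Doob's $L^4$ inequality and (A.2). ∎

### A.2. Three lemmas

**Lemma 2.** *The $P_A$-probability of any event determined by $(e,r)$ extends holomorphically to $\operatorname{Re}A>0$. Its modulus there is at most*
$$(|A|/\operatorname{Re}A)^{1/2}\exp\{N^2(\operatorname{Im}A)^2/2\}.$$

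*Proof.* The vector $r-e\nu$ is independent of $e$. Its covariance matrix is $A$ times the identity plus $\operatorname{diag}(\lambda_j)-D\nu\nu'$. The latter matrix is positive semidefinite, and by interlacing its ordered eigenvalues satisfy $\lambda'_{j+1}\ge\lambda_j$. After a rotation free of $A$, the joint density is therefore the $N(0,D)$ density times a product of $N(0,A+\lambda_j')$ densities.

For complex $v$ with $\operatorname{Re}v>0$, the modulus of the $N(0,v)$ density is the $N(0,|v|^2/\operatorname{Re}v)$ density multiplied by
$$(|v|/\operatorname{Re}v)^{1/2}\le\exp\{(\operatorname{Im}v)^2/(2\operatorname{Re}v)^2\}. \tag{A.5}$$
Bound the factor with $j=1$ by $(|A|/\operatorname{Re}A)^{1/2}$ and the others by (A.5). Holomorphy follows by dominated convergence. ∎

**Lemma 3.** *There is no sequence of designs with $m\to\infty$ and factors $h\in\mathcal H_K$ such that $E_h(x/N)\to0$ for every $x>1$.*

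*Proof.* Suppose there is one, and write $\hat A=\hat A_h$. We use the following comparison between two data sets:
$$\text{if }\bar A(t;r)<\bar A(t;\tilde r)\text{ for all }t,\text{ then }\hat A(r)\le\hat A(\tilde r). \tag{A.6}$$
Indeed, by (A.1) the ratio $L_{\rm RE}(t;\tilde r)/L_{\rm RE}(t;r)$ is then strictly increasing, and this orders the maximizers for every $h$.

*Step 1: $\hat A$ is bounded.* Under $A=1$, we have $\inf_t\bar A(t)>1/2$ with probability tending to one. By (2.1), some $\tilde r$ has both this property and $\hat A(\tilde r)\le K$. By (A.6) and Lemma 1, $P_{x/N}(\hat A\le K)\to1$ for each fixed $x$.

*Step 2: $\hat A$ has order $1/N$ with positive probability.* Let $A=x/N$ with $x>1$. Write $\hat\theta(\hat A)-\theta_1=\tau Z_1+\delta(\hat A)$, and let $Z_2$ be $\nu'r$ standardized. Then $Z_1,Z_2$ are independent $N(0,1)$. Moreover $\tau^2/A\to1$ and $\operatorname{Var}(\nu'r)=D+o(1)$.

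On the event $C_1A<\hat A\le K$, where $C_1\ge1$, Lemma 1(ii) gives
$$\frac{|\hat\theta(\hat A)-\theta_1|}{\sigma(\hat A)}\le\sqrt{\frac{K+1}{C_1}}\,|Z_1|+\sqrt{\frac K{K+1}}\,|Z_2|+o_p(1).$$
Choose $C_1$ so large that the sum of the first two terms is below $z$ with probability $1-\alpha+2c_1$, where $c_1>0$. Neither constant depends on $x$. Since the coverage tends to $1-\alpha$,
$$\liminf P_{x/N}(N\hat A\le C_1x)\ge2c_1.$$

*Step 3: a tail bound.* By Lemma 1 there is $s_0$, free of $x$, such that $N\inf_t\bar A(t)\ge x-s_0$ with $P_{x/N}$-probability at least $1-c_1$ for large $m$. So some $\tilde r$ satisfies this inequality and $N\hat A(\tilde r)\le C_1x$. By (A.6) and Lemma 1, for $x>1+s_0$,
$$\limsup P_0(N\hat A>C_1x)\le2e^{-c(x-s_0)^2}.$$

*Step 4: the limiting coverage.* Put $Z_m=(\log L_{\rm RE})'(0)/N$. Under $P_0$, along a subsequence, $(N\hat A,Z_m)$ converges in law to a pair $(Y,Z)$. Here $Z\sim N(0,1)$, and $Y\ge0$ has all exponential moments by Step 3.

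Under $P_0$, the log likelihood ratio of $r$ for $x/N$ against $0$ is $xZ_m-x^2/2+o_p(1)$. By contiguity and Lemma 1(ii), $\delta(\hat A)=O_p(1/N)=o_p(\tau)$ under $P_{x/N}$. Le Cam's third lemma and (A.4) now show that the coverage at $x=s^2$ converges to
$$F(s)=\mathbb E\big[\{2\Phi(z\sqrt Y/s)-1\}\exp(s^2Z-s^4/2)\big].$$

For complex $\zeta$ we have $|2\Phi(\zeta)-1|\le|\zeta|e^{|\zeta|^2/2}$. So $F$ is holomorphic on $\mathbb C\setminus\{0\}$. It equals $1-\alpha$ for real $s>1$, and hence everywhere. But $F(-s)=-F(s)$, a contradiction. ∎

On the strip $0\le\operatorname{Re}\vartheta\le\pi/2$ define
$$\mu(\vartheta)=\vartheta\cot\vartheta,\qquad G(\vartheta)=\frac\pi4\operatorname{Re}(\vartheta+\cot\vartheta-\vartheta\cot^2\vartheta)-\frac{\pi^2}8.$$
Both singularities at $0$ are removable.

**Lemma 4.** *(i) On the strip, $\operatorname{Re}\mu\ge0$, $\operatorname{Im}\mu$ is bounded, and $G$ is bounded and harmonic. On the left edge, $\mu\in[1,\infty)$ and $G=-\pi^2/8$. On the right edge, $G=(\operatorname{Im}\mu)^2/2$. On $[0,\pi/2]$, $\mu$ decreases from $1$ to $0$, with*
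$$G\le0,\qquad\mu(\vartheta)\le(\pi^2/4)(1-2\vartheta/\pi).$$

*(ii) There is a continuous $W\ge0$ on $\mathbb C$ such that $(\operatorname{Im}w)^2/2-W(w)$ is subharmonic. It equals $\pi^2/8$ on $[1,\infty)$, vanishes outside $\{\operatorname{Re}w>0,\ |\operatorname{Im}w|<\pi/2\}$, and is nondecreasing in $\operatorname{Re}w$.*

*Proof.* (i) We have
$$\cot(v+is)=\frac{\sin2v-i\sinh2s}{\cosh2s-\cos2v},$$
which tends to $\mp i$ exponentially fast as $s\to\pm\infty$. This gives the sign and boundedness claims. It also gives $\mu(is)=s\coth s$, $\cot(\pi/2-is)=i\tanh s$ and
$$\mu(\pi/2-is)=s\tanh s+i(\pi/2)\tanh s, \tag{A.7}$$
from which the edge values follow.

The holomorphic function whose real part is $G$ has derivative $-(\pi/2)\mu'(\vartheta)\cot\vartheta$. So $G$ increases on $[0,\pi/2]$ to $G(\pi/2)=0$. Finally, $\vartheta\cot\vartheta\le(\pi/2)\cos\vartheta\le(\pi/2)(\pi/2-\vartheta)$ there.

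(ii) Let $\mathcal G$ be the region enclosed by the curve (A.7), $s\in\mathbb R$, that contains $(0,\infty)$. The map $\mu$ takes the boundary of the lower half-strip one-to-one onto the boundary of the upper half of $\mathcal G$. Apply the argument principle to $1/(1+\mu)$ and then reflect. It follows that $\mu$ maps the open strip conformally onto $\mathcal G\setminus[1,\infty)$.

Write $w=u+iy$. Define $\tilde G$ to be $G\circ\mu^{-1}$ on $\mathcal G\setminus[1,\infty)$, to be $-\pi^2/8$ on $[1,\infty)$, and to be $y^2/2$ outside $\mathcal G$. It is continuous. In $\mathcal G\setminus[1,\infty)$,
$$\tilde G_u-i\tilde G_y=-(\pi/2)\cot\vartheta,$$
and this equals $-iy$ on $\partial\mathcal G$. So $\tilde G$ is $C^1$ across $\partial\mathcal G$, and it is subharmonic off $[1,\infty)$.

By the minimum principle, $G\ge-\pi^2/8$. The sub-mean inequality therefore holds on $[1,\infty)$ as well. Put $W=y^2/2-\tilde G$. Since $\operatorname{Re}\cot\vartheta>0$ in the open strip, $W$ is nondecreasing in $u$, and hence nonnegative. ∎

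### A.3. Completion of the proof

If Theorem 1 fails, there are designs with $m\to\infty$, numbers $L=Na$ and factors $h\in\mathcal H_K$ such that
$$\sup_{A>a}|E_h(A)|\le\exp(-\pi^2L^2/8-d),\qquad d/(1+L)\to\infty.$$

By Lemma 2, $F(w)=\frac12w^{-1/2}E_h(w/N)$ satisfies $|F(w)|\le\exp\{(\operatorname{Im}w)^2/2\}$ for $\operatorname{Re}w\ge1$. By Lemma 4(i), the function
$$\log|F(1+L\mu(\vartheta))|-L^2G(\vartheta)+d\,(1-2\operatorname{Re}\vartheta/\pi)$$
is subharmonic and bounded above on the strip, and it is nonpositive on both edges. By the Phragmén–Lindelöf principle it is nonpositive throughout.

Taking $\vartheta$ real gives
$$|F(x)|\le\exp\{-4d(x-1)/(\pi^2L)\},\qquad1<x\le1+L.$$
For $x>1+L$ we have $|F(x)|\le e^{-d}$ directly. Thus $E_h(x/N)\to0$ for every $x>1$, which contradicts Lemma 3. ∎

## Appendix B: Proof of Theorem 2

It suffices to construct $h$ along an arbitrary sequence of designs and values $a$ with $a\to0$ and $Na\to\infty$. Fix $\varepsilon\in(0,1/10)$, on which constants may now depend. Put $L=N\log(1+a)$, so that $L\sim Na$, $L\to\infty$ and $L/N\to0$. We shall obtain the error bound $e^{-\Gamma L^2}$ with
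$$\Gamma=(1-8\varepsilon)\pi^2/8.$$
Since $\varepsilon$ is arbitrary, this is enough. All statements hold far enough along the sequence, uniformly in the variables shown.

We first express the coverage error at complex $A$ as an integral transform of the adjustment (B.1 and B.2). We then make the error polynomially small (B.3). Finally, we halve it repeatedly, paying an exponentially small price at each step (B.4 to B.6).

### B.1. Coordinates and localization

Write
$$t(x)=e^{x/N}-1,\qquad A=t(w),\qquad w=u+iy.$$
The range $A\ge a$ becomes $w\in[L,\infty)$. In the coordinate $x$, with $t=t(x)$, the information is $J(x)=(1+t)^2I(t)/N^2$. For $x\ge0$ we have $1\le J\le\bar D^2$ and $J'=O(1/N)$. The score is
$$S(x)=\sum k_j(x)(r_j^2-t-\lambda_j)=NJ(x)\frac{\bar A(t)-t}{1+t},\qquad k_j(x)=\frac{1+t}{2N(t+\lambda_j)^2}. \tag{B.1}$$

Call a smooth real function $\gamma$ on $[0,\infty)$ *admissible* if $|\gamma|\le1$ and $|\gamma'|\le1/4$. It defines a factor by $h(t(x))=\exp\int_0^x\gamma$, and the adjusted score is $S+\gamma$. A maximizer $\hat A=t(\hat x)$ exists, because $S(x)\to-n/(2N)<-1$ as $x\to\infty$. We work with the normalized error
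$$f_\gamma(w)=NA\,E_h(A),$$
which by Lemma 2 is holomorphic where $\operatorname{Re}A>0$.

**Lemma 5.** *For admissible $\gamma$ and real $w>0$, $|f_\gamma(w)|\le C$.*

*Proof.* Put $d=|\hat A-A|/(1+\hat A)$. If $\hat A>0$, then (B.1) gives $|\bar A(\hat A)-\hat A|\le(1+\hat A)/N$. If $\hat A=0$, it gives $\bar A(0)\le1/N$. In both cases,
$$d\le\frac1N+\frac{\sup_t|\bar A(t)-A|}{1+\hat A},\qquad C(1+\hat A)\ge\bar A(\hat A)+\bar D\ge\frac{(1+A)\chi_n^2}{n\bar D^2},$$
where $\chi^2_n=\sum r_j^2/(A+\lambda_j)$. Lemma 1 now gives $\|d\|_4\le C/N$.

The expression (A.4) is even in $\delta$. Using (A.3) as well,
$$|\Psi(\hat A,A)-1+\alpha|\le C\Big(\Big|\frac{\sigma^2(\hat A)}{\tau^2}-1\Big|+\frac{\delta(\hat A)^2}{\tau^2}\Big)\le\frac CA\{d+N^{-2}+(1+A)\delta(\hat A)^2\}.$$
Take expectations and apply Lemma 1(ii). ∎

For $u\ge0$ and $|y|\le3L$, let $Q_w$ be the law under which the $r_j$ are independent centred normal with variances
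$$\frac{|A+\lambda_j|^2}{\operatorname{Re}(A+\lambda_j)}=t(u)+\lambda_j+O\big(\{1+t(u)\}L^2/N^2\big).$$
For real $w$ this is the law of $r$ under $P_A$. For complex $A$, let $\mathbb E_A$ denote integration against the complex density of $r$. By (A.5), for any function $Y$ of $r$,
$$|\mathbb E_AY|\le\exp\{J(u)y^2/2+o(L^2)\}\,\mathbb E_{Q_w}|Y|. \tag{B.2}$$

**Lemma 6.** *There is $c_0>0$ such that, for each fixed $s>0$, the following holds outside an event of $Q_w$-probability $2\exp(-c_0s^2L^2)$. We have $S'(x)\le-1/2$ for $x\ge0$ with $|x-u|\le sL$. For every admissible $\gamma$, $|\hat x-u|<sL$, and $S+\gamma$ is positive on $[0,\hat x)$ and negative on $(\hat x,\infty)$.*

*Proof.* Apply Lemma 1(i) with $t(u)$ in place of $A$, and work on the event $M\le csL$ with $c$ small. There
$$|\bar A(t)-t(u)|\le\{1+t(u)\}sL/(2N)\quad\text{for all }t.$$
By (B.1), $S>1$ for $x\le u-sL$ and $S<-1$ for $x\ge u+sL$. Between these points, Lemma 1(i) also gives $\bar A'(t)=O(L/N)$. Differentiating (B.1) then gives $S'=-J+o(1)$, so $S+\gamma$ is strictly decreasing there. ∎

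In particular, every admissible $\gamma$ defines a factor in $\mathcal H_2\subset\mathcal H_K$.

Define $T$ by $Nt(T)=e^{2L^2}$. By Lemma 5, $|E_h(A)|\le Ce^{-2L^2}$ for $w\ge T$. As $\Gamma<2$, only $w\in[L,T]$ remains. We use three nested rectangles:
$$\begin{aligned}\Omega^-&=\{2\varepsilon L<u<T+3L/2,\ |y|<7L/4\},\\ \Omega&=\{\varepsilon L<u<T+2L,\ |y|<2L\},\\ \Omega^+&=\{\varepsilon L/2<u<T+3L,\ |y|<3L\}.\end{aligned}$$
On $\Omega^+$ we have $cL\le N|A|\le Ce^{2L^2}$ and $\operatorname{Re}A\ge c|A|$.

Put $x_*=\varepsilon L/8$. For a large constant $R\ge10$, define
$$\mathcal J_u=[\max(x_*,u-RL),\ u+RL],$$
$$\mathcal D=\{(x,w):\ \operatorname{Re}x,\operatorname{Re}w>x_*/2,\ \ |\operatorname{Im}x|,|\operatorname{Im}w|<4L,\ \ |x-w|<2RL\}.$$

### B.2. Integral formulas for the coverage error

**Lemma 7.** *For $R$ large enough there are holomorphic functions $\psi(x,w)$, $\kappa(x,w,g)$, $\kappa_0(x,w,g)$ and $\kappa_1(x,w,g)$, real for real arguments, with the following properties.*

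*(i) The function $\psi$ is defined when $x$ and $w$ are within $cN$ of a common point of $[0,\infty)$. Its third derivatives are $O(1/N)$. On $x=w$, it vanishes with its gradient, and $\psi_{xx}=-\psi_{xw}=\psi_{ww}=J(w)$.*

*(ii) For $(x,w)\in\mathcal D$ and complex $g=O(1/L)$,*
$$c\le|\kappa|\le C,\qquad|\partial_g\kappa|\le C(1+|x-w|),\qquad|\kappa_0|+|\kappa_1|\le C(|x-w|+1/N).$$

*(iii) Let $\gamma,\tilde\gamma$ be admissible, of size $O(1/L)$, and zero on $[0,x_*]$. Then for $w\in\Omega^+$,*
$$f_\gamma(w)=\int_{\mathcal J_u}e^{-\psi}\{\kappa_1(x,w,\gamma(x))-\gamma'(x)\kappa_0(x,w,\gamma(x))\}\,dx+O\big(e^{J(u)y^2/2-cL^2}\big), \tag{B.3}$$
$$f_\gamma(w)-f_{\tilde\gamma}(w)=\int_{\mathcal J_u}e^{-\psi}\int_{\tilde\gamma(x)}^{\gamma(x)}\kappa(x,w,g)\,dg\,dx+O(e^{-5L^2}). \tag{B.4}$$

*Proof. Step 1: complex conditional coverage.* Let $w\in\Omega^+$. By (A.3), $\operatorname{Re}\tau^2\ge c|\tau^2|$. The joint density still factors into the density of $r$ and the conditional density of $e$. So $E_h(A)=\mathbb E_A\Psi(\hat A,A)-(1-\alpha)$ remains true.

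The modulus of the conditional density is at most $Ce^{\zeta^2}$ times a real normal density with variance of order $|\tau|^2$, where
$$\zeta=\{\operatorname{Im}c^0(A)\}'r/(2\operatorname{Re}\tau^2)^{1/2}.$$
Under $Q_w$, $\zeta$ is centred normal with variance $O\{L^2/(N^2|A|)\}=o(1)$. Consequently
$$\sup_{t\ge0}|\Psi(t,A)|\le Ce^{\zeta^2},\qquad|\partial_x\Psi(t(x),A)|\le C|\tau|^{-1}(|\partial_x\sigma|+|\partial_xc'r|)e^{\zeta^2}.$$
Both bounds have bounded second moments under $Q_w$, the latter uniformly over $x\in\mathcal J_u$.

*Step 2: a Fourier transform.* Put $Y(x)=NA\{\Psi(t(x),A)-1+\alpha\}$, so that $f_\gamma(w)=\mathbb E_AY(\hat x)$. For real $\omega$ and $x,x'\in\mathcal J_u$,
$$\mathbb E_A[Y(x')e^{i\omega S(x)}]=e^{\mathcal K(\omega,x,w)}\,b(x',\omega,x,w). \tag{B.5}$$
Here, with $t=t(x)$ and $t'=t(x')$,
$$\mathcal K=-\sum\Big[\tfrac12\log\{1-2i\omega k_j(x)(A+\lambda_j)\}+i\omega k_j(x)(t+\lambda_j)\Big],$$
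$$b=2NA\big[\Phi\{z\sigma(t')/\sqrt\Upsilon\}-\Phi(z)\big],$$
$$\Upsilon=\tau^2(A)+\sum\{c_j^0(A)-c_j(t')\}^2v_j,\qquad v_j=\frac{A+\lambda_j}{1-2i\omega k_j(x)(A+\lambda_j)}.$$
For real $A$ and small imaginary $\omega$, (B.5) holds because exponential tilting changes the variance of $r_j$ to $v_j$. It extends by analytic continuation, first in $\omega$ and then in $w$. The estimates that follow show that $\Upsilon$ stays close to $\sigma^2(A)$, so no branch point is met.

Let $(x,w)$ and $(x',w)$ lie in $\mathcal D$, or in a region of the same form with other constants. Let $\omega$ be real or satisfy $|\omega|\le cN$. The numbers $k_j(A+\lambda_j)$ have modulus of order $1/N$ and argument $o(1)$, so $|v_j|\le C|1+A|$. By (A.2) and (A.3),
$$\Upsilon/\sigma^2(A)=1+O\{(1+|x'-w|^2)/(N^2|A|)\}=1+o(1).$$

Put $\varrho=\sigma(t')/\sigma(A)$. Both $|\varrho|$ and $|A/t'|$ lie between positive constants, and $\varrho-1=O\{|x'-w|/(N|A|)\}$. Hence
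$$b=2NA\{\Phi(z\varrho)-\Phi(z)\}+O\{(1+|x'-w|^2)/N\}=O(|x'-w|+1/N).$$
Cauchy's inequality on discs of radius $cL$ gives
$$\partial_{x'}b=z\varrho\,\phi(z\varrho)\,\frac A{t'}\,\frac{D(1+t')}{t'+D}+O(L/N).$$

Define the following functions, setting $x'=x$ after differentiating:
$$B=\partial_{x'}b,\qquad B_0=b,\qquad B_1=-(b\,\partial_x\mathcal K+\partial_xb)/(i\omega).$$
Direct differentiation gives
$$\frac{\partial_x\mathcal K}{i\omega}=\sum[k_j'v_j-\{k_j(t+\lambda_j)\}']=O(1),\qquad\frac{\partial_xv_j}{i\omega}=2k_j'v_j^2=O(|1+A|/N^2).$$
Therefore
$$c\le|B|\le C,\qquad|B_0|+|B_1|\le C(|x-w|+1/N). \tag{B.6}$$

*Step 3: the saddlepoint.* For $x_0\ge0$, the function $N^{-2}\mathcal K(N\omega,x_0+Nx,x_0+Nw)$ is holomorphic and uniformly bounded on a fixed polydisc about the origin. Its Taylor series begins with
$$J(x_0)\{i\omega(w-x)-\omega^2/2\}.$$
The implicit function theorem gives a holomorphic root $\omega_*(x,w)$ of $\partial_\omega\mathcal K=0$. It vanishes on $x=w$, so $\omega_*=O(|x-w|)$. The function $\psi=-\mathcal K(\omega_*,x,w)$ satisfies (i).

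For a small constant $c_2$, define
$$\kappa=\frac1{2\pi}\int_{-c_2N}^{c_2N}e^{\mathcal K(\omega_*+v)-\mathcal K(\omega_*)+i(\omega_*+v)g}B(\omega_*+v)\,dv.$$
Define $\kappa_0,\kappa_1$ from $B_0,B_1$ in the same way. On the range of integration,
$$\mathcal K(\omega_*+v)-\mathcal K(\omega_*)=-\{J(u)+o(1)\}v^2/2+O(|v|^3/N),$$
and the real part is at most $-v^2/4$. Also $\omega_*g=O(1)$. Hence
$$\kappa=\{2\pi J(u)\}^{-1/2}e^{i\omega_*g}B(\omega_*)+o(1),$$
and (ii) follows from (B.6). The symmetry $\omega\mapsto-\bar\omega$ shows that all four functions are real for real arguments.

For real $x$ and $g$, put $\mathcal P[B]=(2\pi)^{-1}\int_{\mathbb R}e^{\mathcal K+i\omega g}B\,d\omega$. For real $|\omega|\ge c_2N/2$ we have $|e^{\mathcal K}|\le(1+c\omega^2/N^2)^{-n/4}$. Shifting the central part of the contour through $\omega_*$ gives
$$\mathcal P[B]=e^{-\psi}\kappa+O(e^{-cN^2}), \tag{B.7}$$
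and likewise for $B_0$ and $B_1$.

*Step 4: the two formulas.* Let $H(x',x,g)=\mathbb E_A[Y(x')1\{S(x)+g>0\}]$. Fourier inversion of (B.5) gives
$$H=\tfrac12b|_{\omega=0}+\frac1{2\pi}\,\mathrm{p.v.}\!\int e^{\mathcal K+i\omega g}\,\frac b{i\omega}\,d\omega.$$
The first term depends on neither $x$ nor $g$. So at $x'=x$,
$$\partial_gH=\mathcal P[B_0],\qquad\partial_xH=-\mathcal P[B_1],\qquad\partial_g\partial_{x'}H=\mathcal P[B].$$

Write $1_\gamma(x)=1\{S(x)+\gamma(x)>0\}$. Outside the exceptional event of Lemma 6 with $s=R$,
$$Y(\hat x_\gamma)-Y(\hat x_{\tilde\gamma})=\int_{\mathcal J_u}Y'(1_\gamma-1_{\tilde\gamma})\,dx.$$
By Step 1, (B.2) and the Cauchy–Schwarz inequality, the exceptional event contributes at most
$$CL\,N|A|\exp\{J(u)y^2/2-c_0R^2L^2/2+o(L^2)\} \tag{B.8}$$
to the expectation of either side. This is $O(e^{-5L^2})$ for large $R$. Together with (B.7), this proves (B.4).

Next write $\mathcal J_u=[x_1,x_2]$ and
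$$\Xi=Y(x_1)1_\gamma(x_1)-Y(x_2)1_\gamma(x_2)+\int_{x_1}^{x_2}Y'1_\gamma\,dx.$$
Integrating the total derivative of $H(x,x,\gamma(x))$ gives
$$\mathbb E_A\Xi=\int_{\mathcal J_u}(\mathcal P[B_1]-\gamma'\mathcal P[B_0])\,dx,\qquad g=\gamma(x).$$
If $u-RL\ge x_*$, then $\Xi=Y(\hat x)$ outside the same exceptional event, and (B.8) applies. Otherwise $N|A|\le CL$. In that case use Lemma 6 with $s=\varepsilon/4$, which gives (B.8) with $\varepsilon/4$ in place of $R$. This proves (B.3). ∎

For $w\in\Omega^+$, let $\xi(w)$ maximize $-\operatorname{Re}\psi(x,w)$ over real $x$ with $|x-u|\le2RL$. Put
$$\Lambda(w)=-\operatorname{Re}\psi(\xi(w),w),\qquad\psi_x(\xi(w),w)=-i\eta(w).$$
By Lemma 7(i), the Hessian of $-\operatorname{Re}\psi$ in $(x,u,y)$ is within $o(1)$ of that of $J\{y^2-(x-u)^2\}/2$, with $J=J(u)$ held constant. So the maximizer is unique and interior, $\eta$ is real, and the implicit function theorem gives
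$$\nabla\xi=(1,0)+o(1),\qquad\nabla\eta=(0,J)+o(1),\qquad\operatorname{Hess}\Lambda=\operatorname{diag}(0,J)+o(1). \tag{B.9}$$
Moreover $\xi=u+o(L)$, $\eta=O(L)$ and $\Lambda=\{J+o(1)\}y^2/2\ge0$. Finally,
$$|e^{-\psi(x,w)}|\le e^{\Lambda(w)-(x-\xi)^2/3},\qquad x\in\mathcal J_u. \tag{B.10}$$

For $F$ holomorphic on $\Omega$ and real on the real axis, put $\|F\|=\sup_\Omega|F|e^{-\Lambda}$.

### B.3. A first approximation

Let $\Theta(s)$ be the set of complex points within distance $sL$ of $[\varepsilon L,T+2L]$, where $s\le\varepsilon/4$ is fixed. Call a smooth real $\gamma$ *$s$-regular* if:

- it vanishes on $[0,x_*]$;
- $\gamma=O(1/L)$ and $\gamma'=O(1/L^2)$ on $[0,\infty)$;
- it extends holomorphically to $\Theta(s)$, where it is $O(1/L)$.

**Lemma 8.** *For some $s>0$ there is an $s$-regular $\gamma_*$ with $\|f_{\gamma_*}\|\le CL^{-5}$.*

*Proof.* We start with a contour shift. Let $w\in\Omega^+$. Suppose $H$ is $O(L)$ on $\mathcal J_u$, and is holomorphic and $O(L)$ on the disc $|x-u|<sL$. Then
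$$\int_{\mathcal J_u}e^{-\psi}H\,dx=1\{|y|\le sL/4\}\int_{-sL/2}^{sL/2}e^{-\psi(w+v,w)}H(w+v)\,dv+O(e^{\Lambda-cL^2}). \tag{B.11}$$
To see this, move the segment $|x-u|\le sL/2$ vertically towards $w$ by $\min(|y|,sL/4)$. We have $\psi=J(u)(x-w)^2/2+o(L^2)$. So $-\operatorname{Re}\psi\le\Lambda-cL^2$ on the vertical sides and on the unmoved part. The same holds on the moved segment when $|y|>sL/4$.

In the main term of (B.11), $\psi(w+v,w)=J(w)v^2/2+O(|v|^3/N)$.

For $\gamma=0$, use (B.3) and (B.11) with $H(x)=\kappa_1(x,w,0)$. By Lemma 7(ii) and Cauchy's inequality,
$$H(w+v)=O(1/N)+H'(w)v+O(v^2/L),\qquad H'(w)=O(1).$$
The linear term integrates to $O(1/N)$. So $f_0=O(1/L)+O(e^{\Lambda-cL^2})$, which is $O(1/L)$ on $\Theta(s)$ for small $s$.

Now suppose that $\gamma$ is $s$-regular and $f_\gamma=O(L^{-k})$ on $\Theta(s)$, with $k\ge1$. Take a smooth cutoff $\chi$ on the real line, equal to 1 on $\Theta(s/2)$ and to 0 off $\Theta(3s/4)$, with $\chi'=O(1/L)$. Put
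$$d(x)=-\frac{\chi(x)f_\gamma(x)}{\{2\pi/J(x)\}^{1/2}\kappa(x,x,0)}.$$
Then $\gamma+d$ is $(s/2)$-regular.

For $w\in\Theta(s/16)$, apply (B.4) and (B.11), with radius $sL/4$, to $H(x)=\int_{\gamma(x)}^{\gamma(x)+d(x)}\kappa(x,w,g)\,dg$. Here
$$H(w+v)=d(w)\kappa(w,w,0)+O\{(1+|v|)L^{-k-1}\}.$$
Hence $f_{\gamma+d}=O(L^{-k-1})+O(e^{\Lambda-cL^2})$. This is $O(L^{-k-1})$ on $\Theta(s')$ for a smaller $s'$.

Four such steps give an $s$-regular $\gamma_*$ with $f_{\gamma_*}=O(L^{-5})$ on $\Theta(s)$, for some $s>0$. At the remaining points of $\Omega$ we have $|y|\ge sL$. There (B.3) and (B.11), with radius $sL/2$, give $f_{\gamma_*}=O(e^{\Lambda-cL^2})$. ∎

### B.4. An approximate inverse

Put $\kappa_*(x,w)=\kappa(x,w,\gamma_*(x))$. The linearization of (B.4) at $\gamma_*$ is
$$\mathcal Td(w)=\int_{\mathcal J_u}e^{-\psi(x,w)}\kappa_*(x,w)\,d(x)\,dx.$$

**Lemma 9.** *There is a linear map $\mathcal R$ such that, for $\|F\|\le1$, the function $\mathcal RF$ is smooth, real and zero on $[0,x_*]$, with*
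$$|\mathcal RF|\le CL,\qquad|(\mathcal RF)'|\le CL^2,\qquad|\mathcal T\mathcal RF-F|\le o(1)\,e^\Lambda\ \text{ on }\Omega^-.$$
*The $o(1)$ term is uniform in $F$.*

*Proof.* For $w'\in\Omega$ write $\xi'=\xi(w')$, $\eta'=\eta(w')$ and $J_1=J(\xi')$. Let $\chi$ be a fixed smooth cutoff supported in $[-1,1]$ and equal to 1 near 0. With $dw'$ denoting area measure, define
$$\mathcal RF(x)=\int_\Omega\frac{J_1^{3/2}F(w')e^{\psi(\xi',w')}}{2\pi^{3/2}\kappa_*(\xi',w')}\,e^{-i\eta'(x-\xi')-J_1(x-\xi')^2/2}\,\chi\Big(\frac{x-\xi'}{\sqrt L}\Big)\,dw'.$$
The fraction is bounded, because $\operatorname{Re}\psi(\xi',w')=-\Lambda(w')$. Integrating first along horizontal lines, and using (B.9) and $\eta'=O(L)$, gives the first two bounds. Conjugate points $w'$ contribute conjugate values, so $\mathcal RF$ is real. Its support is within $o(L)$ of $[\varepsilon L,T+2L]$, where the $x$-derivatives of $\kappa_*$ are $O(1/L)$.

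Fix $w\in\Omega^-$, and write $\xi=\xi(w)$, $\eta=\eta(w)$ and $J=J(u)$. Exchanging integrals gives
$$e^{\psi(\xi,w)}\,\mathcal T\mathcal RF(w)=\int_\Omega\Pi(w')\,dw',$$
where $\Pi(w')$ is an integral over $x$.

*Decay of $\Pi$.* The integrand of $\Pi(w')$ is $e^{i(\eta-\eta')x}$ times a function whose derivatives of order at most three are bounded by $C\exp\{-(x-\xi)^2/4-(x-\xi')^2/4\}$. Three integrations by parts and (B.9) give
$$|\Pi(w')|\le Ce^{-c(\xi-\xi')^2}(1+|\eta-\eta'|)^{-3}\le C(1+|w-w'|)^{-3}. \tag{B.12}$$
If the support of the cutoff contains an endpoint of $\mathcal J_u$, then $|\xi-\xi'|\ge L$. In that case (B.12) holds without integrating by parts, since $|\eta-\eta'|=O(L)$.

*Local limit of $\Pi$.* Let $w'=w+\zeta$, where $\zeta=\zeta_1+i\zeta_2$ and $|\zeta|\le Z$ for a fixed $Z$. The function
$$H(\zeta)=F(w+\zeta)e^{\psi(\xi,w+\zeta)}$$
is holomorphic, and it is bounded by a constant depending on $Z$. By (B.9), $\xi'=\xi+\zeta_1+o(1)$ and $\eta'=\eta+J\zeta_2+o(1)$. Expanding $\psi(\cdot,w')$ about $\xi'$ gives
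$$\psi(\xi',w')-i\eta'(x-\xi')=\psi(\xi,w')-i\eta'(x-\xi)-J\zeta_1^2/2+o(1).$$
Putting $v=x-\xi$, we obtain by dominated convergence
$$\begin{aligned}\Pi(w+\zeta)&=\frac{J^{3/2}}{2\pi^{3/2}}H(\zeta)e^{-J\zeta_1^2/2}\int_{\mathbb R}e^{-iJ\zeta_2v-Jv^2/2-J(v-\zeta_1)^2/2}\,dv+o(1)\\&=\frac J{2\pi}H(\zeta)e^{-J\zeta^2/4}e^{-J|\zeta|^2/2}+o(1).\end{aligned}$$

By the mean value property of $H(\zeta)e^{-J\zeta^2/4}$, the integral over $|\zeta|\le Z$ is $H(0)(1-e^{-JZ^2/2})+o(1)$. By (B.12), the rest of the integral is $O(1/Z)$. Since $H(0)=F(w)e^{\psi(\xi,w)}$ and $Z$ is arbitrary, the last bound of the lemma follows. ∎

### B.5. Returning from $\Omega^-$ to $\Omega$

Lemma 9 improves the error only on the smaller rectangle. The next lemma restores the larger one. This is the step that determines the exponent.

We use the one-dimensional case of Lemma 4.4.1 of Hörmander (1990). Let $\varphi$ be a real $C^2$ function on a planar domain, with Laplacian $\Delta\varphi\ge c>0$. Then for every $g$ with $ge^{-\varphi}\in L^2$, the equation $\bar\partial Y=g$ has a solution satisfying
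$$\int|Y|^2e^{-2\varphi}\le\frac4c\int|g|^2e^{-2\varphi}.$$

**Lemma 10.** *Let $F$ be holomorphic on $\Omega^-$ and real on the real axis, with $|F|\le e^\Lambda$. Then there is $F_1$, holomorphic on $\Omega$ and real on the real axis, such that $\|F_1\|\le C$ and $|F_1-F|\le e^{-\Gamma L^2}$ on $[L,T]$.*

*Proof.* Put $L_1=(1-3\varepsilon)L$ and take $W$ from Lemma 4(ii). Let $W_L$ be the convolution of
$$(1-\varepsilon)L_1^2\min\Big\{W\Big(\frac{w-3\varepsilon L}{L_1}\Big),\ W\Big(\frac{T+L_1-w}{L_1}\Big)\Big\}$$
with a fixed smooth probability density supported in the unit disc. It has three properties:

- $W_L\ge0$ and $\Delta W_L\le1-\varepsilon$, because a maximum of subharmonic functions is subharmonic.
- Its support lies in $\Omega^-$, at distance at least $cL$ from the boundary, because $\pi/2<7/4$.
- Within distance 1 of $[L,T]$, $W_L\ge\{(1-7\varepsilon)\pi^2/8-o(1)\}L^2$. This uses the continuity of $W$ at 1 and its monotonicity.

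Choose a smooth $\chi$ with values in $[0,1]$, bounded gradient and compact support in $\Omega^-$, equal to 1 near the support of $W_L$. Put $g=F\bar\partial\chi$. Then $|g|\le Ce^{\Lambda-W_L}$, since $W_L=0$ wherever $g\ne0$.

By a partition of unity, write $g=\sum g_k$, where $g_k$ is supported in the unit disc about the lattice point $k\in\mathbb Z+i\mathbb Z$. By (B.9), the weight
$$\varphi_k=\Lambda-W_L-(\varepsilon/8)(1+|w-k|^2)^{1/2}$$
has Laplacian at least $\varepsilon/2$ on $\Omega^+$. Hörmander's estimate gives $Y_k$ with $\bar\partial Y_k=g_k$ and $\int_{\Omega^+}|Y_k|^2e^{-2\varphi_k}\le C$.

Put $Y=\sum Y_k$. On the unit disc about any $w_0\in\Omega$, the $L^2$ norm of $Ye^{W_L-\Lambda}$ is at most
$$C\sum_ke^{-\varepsilon|w_0-k|/8}\le C.$$
The function $F_1=\chi F-Y$ is holomorphic on $\Omega^+$.

On each such disc, (B.9) shows that $\Lambda$ differs by $O(1)$ from an affine function, which is the real part of a holomorphic function. So the mean value inequality bounds $|H(w_0)|e^{-\Lambda(w_0)}$, for holomorphic $H$, by $C$ times the $L^2$ norm of $He^{-\Lambda}$ on the disc.

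Taking $H=F_1$ gives $|F_1|\le Ce^\Lambda$ on $\Omega$. For $w_0\in[L,T]$, take $H=F-F_1$, which equals $Y$ on the disc. Since $\Lambda(w_0)=0$, this gives $|F-F_1|\le e^{-\Gamma L^2}$ there. Finally, replace $F_1(w)$ by $\{F_1(w)+\overline{F_1(\bar w)}\}/2$ to make it real on the real axis. ∎

### B.6. Completion of the proof

Put $\rho_k=2^{-k}L^{-4}$, $\gamma_0=\gamma_*$ and $F_0=f_{\gamma_*}$. By Lemma 8, $\|F_0\|\le\rho_0$. Suppose that $\gamma_j$ and $F_j$ have been constructed for $j\le k$, with $\|F_j\|\le\rho_j$, and that $\rho_k>e^{-2L^2}$. Define
$$\gamma_{k+1}=\gamma_k-\mathcal RF_k,\qquad\tilde F_k=F_k+f_{\gamma_{k+1}}-f_{\gamma_k}.$$

Summing the bounds of Lemma 9 gives, uniformly in $k$,
$$|\gamma_{k+1}-\gamma_*|\le CL^{-3},\qquad|\gamma_{k+1}'-\gamma_*'|\le CL^{-2}.$$
So $\gamma_{k+1}$ is admissible, is $O(1/L)$, and vanishes on $[0,x_*]$.

Now use (B.4), (B.10) and $\partial_g\kappa=O(L)$. On $\Omega$,
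$$\tilde F_k=F_k-\mathcal T\mathcal RF_k+O(L\cdot L^{-3}\cdot L\rho_k\,e^\Lambda)+O(e^{-5L^2}).$$
By Lemma 9, $|\tilde F_k|\le o(1)\rho_ke^\Lambda$ on $\Omega^-$, uniformly in $k$. The function $\tilde F_k$ is holomorphic and is real on the real axis. Lemma 10 therefore supplies $F_{k+1}$ with
$$\|F_{k+1}\|\le\rho_{k+1},\qquad|F_{k+1}-\tilde F_k|\le\rho_ke^{-\Gamma L^2}\ \text{ on }[L,T].$$

Stop at the first $k$ with $\rho_k\le e^{-2L^2}$, and put $\gamma=\gamma_k$. The definitions telescope to
$$f_\gamma=F_k+\sum_{j<k}(\tilde F_j-F_{j+1}).$$
Hence, on $[L,T]$,
$$|f_\gamma|\le e^{-2L^2}+2L^{-4}e^{-\Gamma L^2}\le e^{-\Gamma L^2}.$$

Since $NA\ge1$ there, $|E_h(A)|\le e^{-\Gamma L^2}$ for $a\le A\le t(T)$. Lemma 5 gives the same bound for $A\ge t(T)$. By Lemma 6, $h\in\mathcal H_K$. Finally,
$$|(\log h)'(t)|=\frac{N|\gamma|}{1+t}\le\frac C{a(1+t)}.$$
This proves Theorem 2. ∎
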